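# A short convergence proof for the relaxed two-step modulus-based synchronous multisplitting iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract**
A short proof is given of the theorem of Zhang, Guo, Zheng and Vong on their relaxed two-step multisplitting method for linear complementarity problems. The theorem concerns $H$-splittings with a common diagonal scaling, and we keep its full ranges for the parameter matrix and the relaxation parameters. One comparison principle, proved by inspecting a single row, replaces the three quoted lemmas, the case distinction and the spectral radius estimate of the original proof. Two conditions absent from the printed statement are made explicit: the system matrix has a positive diagonal, and relaxation parameters that vary with the step do not approach the ends of their range summably fast. Scalar examples show that the statement is false if either condition is omitted.

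**Keywords** Linear complementarity problem · Modulus equation · Multisplitting · Relaxation · Comparison principle

**Mathematics Subject Classification** 65F10 · 65Y05 · 90C33

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z\in\mathbb R^n$ such that

$$r=Mz+q\ge0,\qquad z\ge0,\qquad z^Tr=0 .$$

Its theory and applications are described in Cottle et al. (1992).

The modulus-based matrix splitting methods of Bai (2010) start from the equation

$$(\Omega+M)x=(\Omega-M)|x|-\gamma q,\tag{1}$$

with a positive diagonal matrix $\Omega$ and a number $\gamma>0$. This equation reads $M(|x|+x)+\gamma q=\Omega(|x|-x)$, so each of its solutions gives a solution $z=(|x|+x)/\gamma$ of the LCP. Conversely, each solution $z$ of the LCP arises in this way from $x=\frac\gamma2(z-\Omega^{-1}r)$.

Zhang (2011) introduced a two-step version of these methods, Bai and Zhang (2013) a synchronous multisplitting version, and Zhang (2015) combined the two. Convergence conditions for modulus-based methods were weakened by Zhang and Ren (2013) and Zheng and Vong (2019), among others. Zhang et al. (2024) then added a relaxation step on each processor. The proof of their main result, Theorem 6, is the closest earlier work and the only proof of that result known to us. It quotes a bound for the inverse of an $H$-matrix, a norm estimate of Hu (1982) and characterizations of $M$-matrices. It then treats two cases for $\Omega$ and estimates a spectral radius.

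In this paper, the theorem is derived from one elementary comparison principle. The only result used without proof is Banach's fixed point theorem. The method is recalled in Sect. 2, and the proof is given in Sect. 3. Read literally, the printed theorem is false, so we add two conditions: $M$ has positive diagonal entries, and the relaxation parameters satisfy the divergence condition (8). The first is tacit in Zhang et al. (2024). The second holds automatically for admissible parameters that do not depend on the step. The examples in Sect. 4 show that neither can be omitted, and Sect. 5 concludes the paper.

The tools are classical. The comparison principle is a form of the inequality $|C^{-1}|\le\langle C\rangle^{-1}$ of Ostrowski (1937), and its proof is the usual extremal row argument for diagonally dominant matrices; see Taussky (1949) and Varah (1975). Weighted maximum norms have been used for parallel iterations since Chazan and Miranker (1969), and Sengar et al. (2026) combine them with componentwise bounds and Banach's theorem for projected methods. Relaxation ranges of the form $(0,2/(1+\theta))$ occur in Frommer and Mayer (1989). Divergence conditions like (8) are familiar from Mann iterations (Groetsch 1972). Our contribution is the reduction of the proof to one principle, together with the corrected statement.

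We use the following notation. Inequalities, absolute values, minima and positive parts $K_+=\max\{K,0\}$ are taken entrywise, and $e=(1,\dots,1)^T$. For $K=(k_{jl})$, the diagonal part is $D_K$. The comparison matrix $\langle K\rangle$ has diagonal entries $|k_{jj}|$ and off-diagonal entries $-|k_{jl}|$. The following definitions are standard (Berman and Plemmons 1994; Frommer and Szyld 1992):

- $K$ is strictly diagonally dominant (s.d.d.) if $\langle K\rangle e>0$;
- $K$ is a nonsingular $M$-matrix if $k_{jl}\le0$ for $j\ne l$ and $K^{-1}\ge0$; its diagonal is then positive, since $1=(KK^{-1})_{jj}\le k_{jj}(K^{-1})_{jj}$;
- a splitting $M=F-G$ is an $H$-splitting if $\langle F\rangle-|G|$ is a nonsingular $M$-matrix.

For a positive diagonal matrix $\Pi$, put $\|x\|_\Pi=\|\Pi^{-1}x\|_\infty$. The induced matrix norm is $\|K\|_\Pi=\|\Pi^{-1}K\Pi\|_\infty$. Note that $|x|\le\|x\|_\Pi\,\Pi e$, and that $|x|\le u$ implies $\|x\|_\Pi\le\|u\|_\Pi$.

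## 2 The method

Let $M=F_i^{(s)}-G_i^{(s)}$, for $1\le i\le\ell$ and $s=1,2$, be splittings of $M$. Let $E_1,\dots,E_\ell$ be nonnegative diagonal matrices with sum $I$. When $\Omega+F_i^{(s)}$ is nonsingular, define the map $T_i^{(s)}$ by

$$(\Omega+F_i^{(s)})\,T_i^{(s)}(x)=G_i^{(s)}x+(\Omega-M)|x|-\gamma q.\tag{2}$$

For every $i$ and $s$, the fixed points of this map are exactly the solutions of (1).

**Method 1** (Zhang et al. 2024, Method 2) Choose $x^{(0)}\in\mathbb R^n$ and scalars $\lambda^{(k,i)}$. For $k=0,1,2,\dots$, processor $i$ computes

$$x^{(k+1,i)}=\lambda^{(k,i)}\,T_i^{(2)}\big(T_i^{(1)}(x^{(k)})\big)+(1-\lambda^{(k,i)})\,x^{(k)},\tag{3}$$

and the new iterates are

$$x^{(k+1)}=\sum_{i=1}^{\ell}E_ix^{(k+1,i)},\qquad z^{(k+1)}=\frac1\gamma\big(|x^{(k+1)}|+x^{(k+1)}\big).$$

In practice one stops when $\|\min\{z^{(k)},Mz^{(k)}+q\}\|$ is below a given positive tolerance. By continuity, this eventually happens if $z^{(k)}$ tends to a solution of the LCP.

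## 3 Convergence analysis

We begin with the comparison principle.

**Lemma 2** *Let $C\in\mathbb R^{n\times n}$ satisfy $\langle C\rangle p>0$ for some vector $p>0$. Then, for all $y,v\in\mathbb R^n$,*

$$|Cy|\le\langle C\rangle v\quad\Longrightarrow\quad|y|\le v .$$

*In particular, taking $v=0$, the matrix $C$ is nonsingular.*

*Proof* Let $t$ be the least real number with $|y|\le v+tp$, and let $j$ be a row in which equality holds. The off-diagonal entries of $\langle C\rangle$ are nonpositive, so

$$(\langle C\rangle v)_j\ge|Cy|_j\ge(\langle C\rangle|y|)_j\ge(\langle C\rangle v)_j+t(\langle C\rangle p)_j .$$

Hence $t\le0$. □

We now state the main theorem.

**Theorem 3** *Let $M$ have positive diagonal entries. Assume that:*

(I) *all $M=F_i^{(s)}-G_i^{(s)}$ are $H$-splittings;*

(II) *for some positive diagonal matrix $\Pi$, all $(\langle F_i^{(s)}\rangle-|G_i^{(s)}|)\Pi$ are s.d.d.*

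*Let $\Omega$ be a positive diagonal matrix with*

$$\Omega e>D_Me-\frac12\min_{i,s}\Big[\Pi^{-1}\big(\langle M\rangle+\langle F_i^{(s)}\rangle-|G_i^{(s)}|\big)\Pi e\Big].\tag{4}$$

*Then (1) and the LCP have unique solutions $x^*$ and $z^*$. Method 1 and the quantities*

$$\mathcal P_i^{(s)}=(\Omega+\langle F_i^{(s)}\rangle)^{-1}\big(|G_i^{(s)}|+|\Omega-M|\big),\qquad\theta_i=\|\Pi^{-1}\mathcal P_i^{(2)}\mathcal P_i^{(1)}\Pi\|_\infty\tag{5}$$

*are well defined, and $\theta_i<1$. Suppose further that*

$$0<\lambda^{(k,i)}<\frac2{1+\theta_i}\qquad\text{for all }k,i.\tag{6}$$

*Then, for every $x^{(0)}\in\mathbb R^n$,*

$$\|x^{(k+1)}-x^*\|_\Pi\le c_k\|x^{(k)}-x^*\|_\Pi,\qquad c_k=\max_i\big(\lambda^{(k,i)}\theta_i+|1-\lambda^{(k,i)}|\big)<1.\tag{7}$$

*Moreover, $x^{(k)}\to x^*$ and $z^{(k)}\to z^*$ if the $\lambda^{(k,i)}$ do not depend on $k$, and more generally if*

$$\sum_{k=0}^\infty d_k=\infty,\qquad\text{where}\quad d_k=\min_i\min\Big\{\lambda^{(k,i)},\ \frac2{1+\theta_i}-\lambda^{(k,i)}\Big\}.\tag{8}$$

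*Proof* Fix $i$ and $s$, omit them from the notation, and put

$$p=\Pi e,\qquad A=\Omega+\langle F\rangle,\qquad B=|G|+|\Omega-M|,\qquad S=\langle M\rangle+\langle F\rangle-|G| .$$

*The assumptions.* By (I), $|f_{jj}|>|g_{jj}|$. Thus $f_{jj}$ has the sign of $m_{jj}=f_{jj}-g_{jj}>0$, so $\langle\Omega+F\rangle=A=\langle A\rangle$. Also, (II) now reads $(\langle F\rangle-|G|)p>0$. The triangle inequality gives $\langle M\rangle\ge\langle F\rangle-|G|$, whence $Sp>0$, while (4) gives $Sp>2(D_M-\Omega)p$. Since $|\Omega-M|=\Omega-\langle M\rangle+2(D_M-\Omega)_+$, we get

$$(A-B)p=Sp-2(D_M-\Omega)_+\,p>0.\tag{9}$$

Hence $Ap>0$, and $Bp\le\kappa Ap$ for some $\kappa\in(0,1)$, which we choose to serve for all $i$ and $s$.

*One half-step.* Lemma 2 applies to $C=A$ and to $C=\Omega+F$, so $\mathcal P=A^{-1}B$ and $T$ are well defined. For every $x$ we have $|A\mathcal Px|=|Bx|\le A(\kappa\|x\|_\Pi\,p)$. The lemma gives $|\mathcal Px|\le\kappa\|x\|_\Pi\,p$, that is,

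$$\|\mathcal P\|_\Pi\le\kappa.\tag{10}$$

If $|x-y|\le u$, then $|(\Omega+F)(T(x)-T(y))|\le Bu=A(\mathcal Pu)$ by (2). So the lemma also gives

$$|x-y|\le u\quad\Longrightarrow\quad|T(x)-T(y)|\le\mathcal Pu.\tag{11}$$

By (10) and (11) with $u=|x-y|$, the map $T$ is a contraction. By Banach's theorem, (1) has a unique solution $x^*$, and so the LCP has a unique solution $z^*$.

*One full step.* By (10), $\theta_i\le\kappa^2<1$. Every $T_i^{(s)}$ fixes $x^*$, so two applications of (11) yield

$$\big|T_i^{(2)}\big(T_i^{(1)}(x^{(k)})\big)-x^*\big|\le\mathcal P_i^{(2)}\mathcal P_i^{(1)}|x^{(k)}-x^*| .$$

With (3), this gives $\|x^{(k+1,i)}-x^*\|_\Pi\le c_k\|x^{(k)}-x^*\|_\Pi$ for every $i$. Each entry of $x^{(k+1)}$ is a convex combination of the corresponding entries of the $x^{(k+1,i)}$, so $x^{(k+1)}$ obeys the same bound. Finally,

$$\lambda\theta+|1-\lambda|=1-\min\Big\{(1-\theta)\lambda,\ (1+\theta)\Big(\frac2{1+\theta}-\lambda\Big)\Big\},$$

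so (6) implies $c_k\le1-(1-\kappa^2)d_k<1$. This proves (7). Under (8) we have $\prod_kc_k=0$, and therefore $x^{(k)}\to x^*$ and $z^{(k)}\to z^*$. □

**Remark 1** Theorem 3 compares with Theorem 6 of Zhang et al. (2024) as follows.

- Assumption (I) and the ranges (4) and (6) are unchanged. Their assumption (II) also requires $\langle M\rangle\Pi$ to be s.d.d., which is redundant.
- Condition (8) holds whenever, for each $i$, the parameters stay in a compact subinterval of (6). Then (7) gives linear convergence. This covers fixed parameters, and in particular the choice $\lambda^{(k,i)}\equiv1$ of Zhang (2015).
- The original proof ends by showing that the matrix bounding the error at step $k$ has spectral radius below one. This does not imply convergence when the matrix varies with $k$. The corresponding conclusion here is (7), which holds without (8).

**Remark 2** The proof is simpler in three respects.

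- Lemma 2 yields the solvability of the linear systems, the norm bound (10) and the error bound (11). None of Lemmas 3–5 of Zhang et al. (2024) is invoked, and even the nonnegativity of $A^{-1}$ and $\mathcal P$ is never used.
- The identity (9) replaces the two cases $\Omega\ge D_M$ and $\Omega e<D_Me$. It also covers matrices $\Omega-D_M$ with diagonal entries of both signs, which (4) allows and those cases leave out.
- No spectral radius is needed, and the unique solvability of the LCP is a consequence of the argument instead of an input to it.

## 4 Examples

Two examples show why the printed statement has to be amended. In both, $n=\ell=1$ and $\gamma=\Pi=E_1=1$. All hypotheses printed in Theorem 6 of Zhang et al. (2024) hold, including the dominance of $\langle M\rangle\Pi=1$.

**Example 1** (The diagonal of $M$) Let $M=q=-1$, $\Omega=2$, and $F_1^{(s)}=-1$, $G_1^{(s)}=0$ for $s=1,2$. Then (I), (II) and (4) hold, and $\theta_1=1$. The choice $\lambda^{(k,1)}\equiv\frac12$ satisfies (6) and (8). However, the LCP has no solution. Since $T_1^{(s)}(x)=3|x|+1$, we have $x^{(k+1)}\ge4|x^{(k)}|+2$, and the iterates diverge.

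**Example 2** (The relaxation parameters) Let $M=\Omega=1$, $q=-2$ and

$$F_1^{(1)}=3,\quad G_1^{(1)}=2,\qquad F_1^{(2)}=\tfrac35,\quad G_1^{(2)}=-\tfrac25 .$$

Then (I), (II) and (4) hold, $x^*=1$, and

$$T_1^{(1)}(x)=1+\tfrac12(x-1),\qquad T_1^{(2)}(x)=1-\tfrac14(x-1),\qquad\theta_1=\tfrac18 .$$

Write $\lambda_k=\lambda^{(k,1)}$. The range (6) is $0<\lambda_k<\frac{16}9$, and in this range

$$x^{(k+1)}-1=\big(1-\tfrac98\lambda_k\big)(x^{(k)}-1),\qquad\big|1-\tfrac98\lambda_k\big|=1-\tfrac98d_k .$$

Thus, unless some iterate equals $x^*$ exactly, $x^{(k)}\to x^*$ holds if and only if (8) holds.

For instance, take $x^{(0)}=2$ and $\lambda_k=\frac{16}9(1-4^{-k-1})$. Then

$$x^{(k)}-1=(-1)^k\prod_{m=1}^{k}\big(1-2\cdot4^{-m}\big).$$

The product lies between $1-\sum_{m\ge1}2\cdot4^{-m}=\frac13$ and $1$. Hence neither $x^{(k)}$ nor $z^{(k)}=2x^{(k)}$ has a limit, and the residual in the stopping test never falls below $\frac23$.

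## 5 Conclusions

For a matrix with positive diagonal, the assumptions of Zhang et al. (2024) on the splittings and on $\Omega$ lead to the single vector inequality (9). One comparison principle then shows that each step of their method contracts the error in a weighted maximum norm, throughout their range of relaxation parameters. Convergence follows for parameters independent of the step, and for varying parameters under (8). Neither the positive diagonal nor (8) can be omitted.
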